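\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\allowdisplaybreaks

\title{\bf Distributed Bandits: Cuts Determine the Optimal Regret\\ on Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ agents that face the same stochastic bandit and communicate over a random directed graph, drawn independently at each of $T$ time steps. The law of the graph is arbitrary, so link failures may be unequal and correlated. Let $\rho(S)$ be the probability that some link enters a set $S$ of agents. We show that the achievable vectors of individual regrets, in units of the Lai--Robbins constant, are described by the inequalities $\sum_{k\in S}x_k\ge\log\min\{T,1/\rho(S)\}$. The optimal group regret is the largest sum of the right-hand sides over a partition of the agents. We propose an Upper Confidence Bound (UCB) algorithm that attains every point of this region up to a factor $1+\varepsilon$ and an additive term per agent that does not depend on $K$, $T$ or the network. Its agents observe only the unlabeled choices of their neighbors. The matching lower bound, for Gaussian rewards, allows arbitrary messages.
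\end{abstract}

\section{Introduction}

A group that learns together can divide the cost of learning among its members. How far the cost can be divided depends on the network. Real networks have strong and weak links, one-way links, and outages that disable many links at once. One would like to know which of these features matter, and how much of the cost each agent must bear.

The multi-armed bandit problem makes this question precise. An agent repeatedly chooses one of $N$ options with unknown mean rewards. Its regret is the expected reward lost by not always choosing the best option. For Gaussian rewards with variances $\sigma_i^2$ and gaps $\Delta_i$, the optimal regret over $T$ steps is $(c_\nu+o(1))\log T$, where $c_\nu=\sum_{i:\Delta_i>0}2\sigma_i^2/\Delta_i$ is the Lai--Robbins constant \cite{lai,book}. UCB algorithms give logarithmic regret at every finite horizon \cite{auer}.

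The papers \cite{kolla,martinez,wang,barnea} considered reliable networks. In \cite{kolla} agents see the choices and rewards of their neighbors, and a covering program over neighborhoods bounds the regret of a restricted class of policies from below. With message passing, \cite{martinez} obtained the centralized order of regret, \cite{wang} obtained the centralized asymptotic constant, and \cite{barnea} obtained individual bounds that are free of the diameter. The paper \cite{liu15} studied agents that pool their data at prescribed times, and used early over-exploration to make up for rare communication.

The papers \cite{source,reality,liu25,sankararaman,chawla,newton} considered random communication. Our starting point is the paper of Madhushani and Leonard \cite{source}. There each edge of a $d$-regular graph works independently with probability $p$, and the group regret bound has leading term $4(\xi+1)\frac{K}{1+pd}c_\nu\log T$ with $\xi>1$. General graphs with one common link probability were treated in \cite{reality,liu25}. In the gossip algorithms of \cite{sankararaman,chawla,newton} agents recommend options to each other. Among these, \cite{newton} attains the centralized constant when the network is fixed and $T\to\infty$. The effect of the network is then contained in an additive term, and the asymptotic lower bound does not determine how large that effect must be.

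We determine this effect for every network that is independent and identically distributed over time. Let $\rho(S)$ be the probability that the set $S$ hears from an outside agent in one step. We prove that the optimal group regret is, to leading order,
\[
c_\nu\max_{\text{partitions }\mathcal S}\ \sum_{S\in\mathcal S}\log\min\{T,1/\rho(S)\},
\]
and we describe all the ways in which regret can be divided among the agents. The bounds hold in finite time and their constants do not depend on the network. Hence $K$, the topology and the link probabilities may vary with $T$ in any way.

Our algorithm takes from \cite{chawla} the idea of announcing the most played option of a phase. Choices were used as signals in \cite{boursier}. The lower bound combines the usual change of measure with the cut-set idea of network information theory \cite{cover}, and the partition formula uses uncrossing, as in the packing of directed cuts \cite{fulkerson}. The main new step is Lemma~\ref{lem:wrong}, which traces an error backward through the network.

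Section~\ref{sec:problem} sets up the model and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds, specializes them to $d$-regular graphs and compares them with earlier results. Section~\ref{sec:examples} works out examples, Section~\ref{sec:discussion} discusses what the agents need to know, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

The agents form the set $\V=\{1,\dots,K\}$ and there are $N\ge2$ options. Option $i$ gives sub-Gaussian rewards with mean $\mu_i$ and variance proxy $\sigma_i^2>0$. Thus the average of $n$ samples exceeds $\mu_i+y$ with probability at most $e^{-ny^2/(2\sigma_i^2)}$, and the same bound holds for falling below $\mu_i-y$. We call the list $\nu$ of reward distributions and variance proxies an \emph{instance}. The best option $i^*$ is assumed unique. Put
\[
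\Delta_i=\mu_{i^*}-\mu_i,\qquad \Delta=\min_{i\ne i^*}\Delta_i,\qquad c_\nu=\sum_{i\neq i^*}\frac{2\sigma_i^2}{\Delta_i}.
\]
Let $n_i^k(T)$ count the choices of option $i$ by agent $k$ in the first $T$ steps. The expected individual regret and group regret are
\[
R_k(T)=\sum_i\Delta_i\,\E\, n_i^k(T),\qquad R(T)=\sum_k R_k(T).
\]

The \emph{network} is a sequence $G_1,G_2,\dots$ of independent and identically distributed directed graphs on $\V$, without loops and independent of the rewards. Within one step the edges may have any joint law. If $G_t$ contains the edge $j\to k$, then after step $t$ agent $k$ receives the choice that $j$ made in that step. For nonempty $S\subseteq\V$ and $t\geq1$ define
\[
\rho(S)=\P(G_1\text{ has an edge from }\V\setminus S\text{ to }S),\qquad b_t(S)=\log\min\{t,1/\rho(S)\},
\]
where $1/0=\infty$. In particular $b_t(\V)=\log t$. Our results are expressed through
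\begin{align}
\mathcal P_t&=\Big\{x\in[0,\infty)^K:\ \sum_{k\in S}x_k\ge b_t(S)\text{ for all nonempty }S\subseteq\V\Big\},\label{eq:region}\\
\Pi_t&=\max\Big\{\sum_{S\in\mathcal S}b_t(S):\ \mathcal S\text{ is a partition of }\V\Big\}.\label{eq:partition}
\end{align}

For the lower bound we allow \emph{unrestricted policies}. Their agents may know $T$ and the law of the network, have identities, share a random seed, and send arbitrary messages along the edges of $G_t$ after step $t$. This includes the reward sharing of \cite{source}.

\section{Algorithm}\label{sec:alg}

\begin{assumption}\normalfont
The agents know the variance proxies. Agent $k$ is given a nondecreasing function $f_k:[1,\infty)\to[0,\infty)$, called its \emph{floor}.
\end{assumption}

\begin{assumption}\normalfont
Reward draws are independent across agents, options and time steps.
\end{assumption}

The floor is the share of exploration assigned to the agent. For a connected graph in the model of \cite{source} we will take $f_k(t)=(\log t)/K$, which requires only knowledge of $K$.

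For $r=0,1,\dots$ put $h_r=2^r$ and $z_r=\log h_r$. For $z\ge0$ and $n\geq1$ define
\[
\psi(z)=\frac{e^{-z}}{(1+z)^3},\qquad C_i(n,z)=\sigma_i\sqrt{\frac2n\log\frac{16\,n(n+1)}{\psi(z)}} .
\]
Epoch $r$ consists of steps $2h_r-1,\dots,4h_r-2$. Its first $h_r$ steps are the \emph{learning phase} and its last $h_r$ steps are the \emph{display phase}. Let $\widehat\mu_i^k[n]$ be the average of the first $n$ rewards that agent $k$ itself draws from option $i$ in learning phases.

\begin{definition}{\bf (Sampling Rule)}\label{def:rule}\normalfont\
Agent $k$ has a \emph{level} $\ell_r^k$ in epoch $r$, with $\ell_0^k=0$, and acts as follows.
\begin{enumerate}
\item At each step of the learning phase it chooses an option that maximizes the index
\[
Q_i^k=\widehat\mu_i^k[n]+C_i(n,\ell_r^k).
\]
Here $n$ is the number of its samples of $i$ from all learning phases so far, and $Q_i^k=\infty$ if $n=0$. Its \emph{favorite} in epoch $r$ is the option it chose most often in this learning phase. All ties are broken by option number.
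\item At each step of the display phase it chooses its favorite. If it receives any choices from that step, it \emph{inspects} one of them, selected uniformly at random.
\item It raises an \emph{alarm} in epoch $r$ if it inspected nothing in this epoch, or if it inspected a choice different from its favorite. It then sets
\[
\ell_{r+1}^k=\begin{cases}z_{r+1}&\text{after an alarm,}\\ \max\{\ell_r^k,\ \min\{f_k(h_{r+1}),z_{r+1}\}\}&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{definition}

Alarms are private and are not transmitted. An agent explores as much as an isolated learner only when it meets silence or disagreement. Levels are nondecreasing in $r$, and
\begin{equation}\label{eq:level}
\min\{f_k(h_r),z_r\}\le \ell_r^k\le z_r .
\end{equation}

\begin{definition}{\bf (Admissible Floors)}\normalfont\
The floors are \emph{admissible up to time $T$} if every nonempty $S\subseteq\V$ satisfies at least one of the following conditions:
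\begin{enumerate}
\item[(F1)] $\sum_{j\in S}f_j(t)\ge b_t(S)$ for all $1\le t\le T$;
\item[(F2)] $\rho(\{j\})\le |S|\,\rho(S)$ for some $j\in S$.
\end{enumerate}
\end{definition}

Under (F1) the set explores enough to cover its period of isolation. Under (F2) it has a member that is almost as isolated as the whole set, and silence will make that member explore.

\section{Performance Analysis}\label{sec:analysis}

We write $A$ for constants that depend only on $\nu$, and $B$ for constants that depend only on $\nu$ and an accuracy parameter. Their values may change from line to line. They never depend on $K$, $T$, the floors or the network.

We draw in advance, for each agent, a \emph{table} of the rewards it will get from successive learning-phase choices of each option. The \emph{contacts} of an epoch record who inspects whom at each step of its display phase. The tables of the different agents and the contacts of the different epochs are mutually independent. An agent is \emph{wrong} in epoch $r$ if its favorite is not $i^*$.

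The function $\psi$ is decreasing, with $\psi(0)=1$ and $\psi(y)\psi(u)\le\psi(y+u)$. Therefore, for $y,u,z\ge0$ and $0\le m\le r$,
\begin{equation}\label{eq:psi}
\psi(y)\le\frac{\psi(z)}{\psi(u)}\ \text{ if }y+u\ge z,\qquad\qquad \psi(z_{r-m})\le 2^m(1+m)^3\psi(z_r).
\end{equation}

First, we show that a wrong agent must have an unlikely table.

\begin{lemma}\label{lem:local}
There are an integer $r_0\ge1$, depending only on $\nu$, and events $\mathcal E^j(r,z)$ for $r\ge r_0$ and $0\le z\le z_r$, determined by the table of agent $j$, with the following properties.
\begin{enumerate}
\item[(a)] $\P(\mathcal E^j(r,z))\le\psi(z)/8$.
\item[(b)] If $j$ is wrong in epoch $r$, then $\mathcal E^j(r,z)$ occurs for every $z\in[0,\ell_r^j]$.
\item[(c)] If $j$ is wrong in epoch $r$ and $\mathcal E^j(r,z_r)$ does not occur, then $j$ and all agents it inspected in epoch $r-1$ are wrong in epoch $r-1$.
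\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal E^j(r,z)=\mathcal U(z)\cup\mathcal B(r)$, where
\begin{align*}
\mathcal U(z)&=\{\widehat\mu_{i^*}^j[n]+C_{i^*}(n,z)<\mu_{i^*}\text{ for some }n\ge1\},\\
\mathcal B(r)&=\{|\widehat\mu_i^j[n]-\mu_i|>\Delta/3\text{ for some }i\text{ and some }n\ge h_r/(2N)\}.
\end{align*}
A union bound gives $\P(\mathcal U(z))\le\sum_n\psi(z)/(16n(n+1))=\psi(z)/16$. The probability of $\mathcal B(r)$ decays exponentially in $h_r$, whereas $\psi(z_r)\ge h_r^{-4}$. So we can choose $r_0$ such that for all $r\ge r_0$,
\[
h_r\ge2N,\qquad \P(\mathcal B(r))\le\frac{\psi(z_r)}{16},\qquad C_i(n,z_r)<\frac\Delta3\ \text{ for all $i$ and all }n\ge \frac{h_r}{2N}.
\]
This proves (a).

Suppose that $j$ has favorite $i\ne i^*$ in epoch $r$ and that $\mathcal B(r)$ does not occur. Just before its last choice of $i$ in this learning phase, $j$ had at least $h_r/N-1\ge h_r/(2N)$ samples of $i$. At that moment
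\[
Q_{i^*}^j\le Q_i^j<\mu_i+2\Delta/3\le\mu_{i^*}-\Delta/3 .
\]
Hence $\mathcal U(z)$ occurs for all $z\le\ell_r^j$, which proves (b). Moreover, the empirical mean of $i^*$ was below $\mu_{i^*}-\Delta/3$, so $i^*$ had fewer than $h_r/(2N)=h_{r-1}/N$ samples. It was therefore not the favorite of $j$ in epoch $r-1$.

Under the hypothesis of (c), the event $\mathcal B(r)$ does not occur, so $j$ is wrong in epoch $r-1$. By (b) we also have $\ell_r^j<z_r$, so $j$ raised no alarm in epoch $r-1$. Every agent it inspected then had the same wrong favorite.
\end{proof}

Second, we bound the probability of being wrong. An agent with a low level can stay wrong only if the agents it inspected were wrong one epoch earlier. Going back one epoch roughly doubles the error bound. This is paid for by the growth of the set of wrong agents, since each new member needs an unlikely table of its own.

\begin{lemma}\label{lem:wrong}
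If the floors are admissible up to time $T$, then for every agent $k$ and every $r$ with $h_r\le T$,
\[
\P(k\text{ is wrong in epoch }r)\le A\,\psi(z_r).
\]
\end{lemma}

\begin{proof}
By enlarging $A$ we may assume $r\ge r_0$. Let $S_0=\{k\}$. Let $S_{m+1}$ consist of $S_m$ and all agents inspected by members of $S_m$ in epoch $r-m-1$. Let $M$ be the first $m\geq0$ such that
\[
r-m=r_0\qquad\text{or}\qquad h_{r-m}\,\rho(S_m)\le4|S_m| .
\]
Let $\mathcal H_m$ be the $\sigma$-field generated by the contacts of epochs $r-m,\dots,r-1$. It determines $S_m$ and the events $\{M=m\}$ and $\{M>m\}$. It is independent of the tables and of earlier contacts. When $m$ is fixed we abbreviate $s=r-m$, $S=S_m$ and $n=|S_m|$.

\emph{Step 1: the sets grow.} Suppose that an edge enters $S$ at a given step. Its receiver has at least one sender outside $S$ and at most $n-1$ senders inside $S$. It therefore inspects an outside agent with probability at least $1/n$. On $\{M>m\}$ it follows that
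\[
\P(S_{m+1}=S_m\mid\mathcal H_m)\le(1-\rho(S)/n)^{h_s/2}\le e^{-2}.
\]
Put $w_m=\E\big(4^{-|S_m|}\mathbb I_{\{M\ge m\}}\big)$. Then $w_{m+1}\le(e^{-2}+1/4)w_m$, and so
\begin{equation}\label{eq:w}
w_m\le(2/5)^m .
\end{equation}

\emph{Step 2: tracing the error.} Let $\mathcal W_m$ be the event that all members of $S_m$ are wrong in epoch $s$. Let $\mathcal D_m$ be the event that $\mathcal E^j(s,z_s)$ occurs for some $j\in S_m$ and $\mathcal E^{j'}(s,0)$ occurs for every other $j'\in S_m$. On $\{M>m\}$, Lemma~\ref{lem:local}(b) and (c) show that $\mathcal W_m$ implies $\mathcal D_m\cup\mathcal W_{m+1}$. Hence
\begin{equation}\label{eq:trace}
\P(\mathcal W_0)\le\sum_{m=0}^{r-r_0}\big[\P(\mathcal D_m,\,M>m)+\P(\mathcal W_m,\,M=m)\big].
\end{equation}
Independence of the tables and Lemma~\ref{lem:local}(a) give
\begin{equation}\label{eq:D}
\P(\mathcal D_m\mid\mathcal H_m)\le n\,8^{-n}\psi(z_s).
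\end{equation}

\emph{Step 3: the last set.} We claim that on $\{M=m\}$,
\begin{equation}\label{eq:W}
\P(\mathcal W_m\mid\mathcal H_m)\le A\,n^4\,8^{-n}\psi(z_s).
\end{equation}
The event $\mathcal W_m$ implies $\mathcal E^j(s,0)$ for all $j\in S$, so the left side is at most $8^{-n}$. This proves the claim if $s=r_0$. Otherwise $h_s\rho(S)\le4n$, and there are two cases.

Suppose $S$ satisfies (F1). Put $y_j=\min\{f_j(h_s),z_s\}$. Then $\sum_{j\in S}y_j\ge b_{h_s}(S)\ge z_s-\log(4n)$. By \eqref{eq:level}, the event $\mathcal W_m$ implies $\mathcal E^j(s,y_j)$ for all $j\in S$. By \eqref{eq:psi}, its conditional probability is at most
\[
8^{-n}\prod_{j\in S}\psi(y_j)\le8^{-n}\psi\Big(\sum_{j\in S}y_j\Big)\le\frac{8^{-n}\psi(z_s)}{\psi(\log (4n))}\le(4n)^4\,8^{-n}\psi(z_s).
\]

Suppose $S$ satisfies (F2) with agent $j$. Then $h_s\rho(\{j\})\le4n^2$. Let $U$ be the largest $u\in\{0,\dots,s\}$ such that $j$ inspected a choice in each of the $u$ epochs before epoch $s$. If $U<s$, then $j$ raised an alarm in epoch $s-U-1$. In all cases $\ell_s^j\ge z_{s-U}$. For $2\le u\le s$, considering only epochs $s-u$ and $s-u+1$ gives
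\[
\P(U\ge u\mid\mathcal H_m)\le h_{s-u}\,h_{s-u+1}\,\rho(\{j\})^2\le32\,n^4\,4^{-u}.
\]
The last bound is trivially true for $u\le1$. The variable $U$ is determined by contacts. The event $\mathcal W_m$ implies $\mathcal E^j(s,z_{s-U})$, and it implies $\mathcal E^{j'}(s,0)$ for the other members of $S$. Conditioning first on all contacts and using \eqref{eq:psi}, we get
\[
\P(\mathcal W_m\mid\mathcal H_m)\le8^{-n}\,\E\big(\psi(z_{s-U})\mid\mathcal H_m\big)\le32\,n^4\,8^{-n}\psi(z_s)\sum_{u\ge0}(1+u)^32^{-u}.
\]
This proves \eqref{eq:W}.

Finally, $n^48^{-n}\le A\,4^{-n}$. From \eqref{eq:psi}--\eqref{eq:W} we obtain
\[
\P(\mathcal W_0)\le A\sum_{m=0}^{r-r_0}w_m\,\psi(z_{r-m})\le A\,\psi(z_r)\sum_{m\ge0}(1+m)^3(4/5)^m ,
\]
and the series converges.
\end{proof}

Third, we bound the cost of alarms. Let $r_T$ be the epoch that contains step $T$, so that $h_{r_T}\le T$. Put
\[
\Lambda_k=\max\{f_k(T),\,b_T(\{k\})\}.
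\]

\begin{lemma}\label{lem:alarm}
If the floors are admissible up to time $T$, then $\E\,\ell_{r_T}^k\le\Lambda_k+A$.
\end{lemma}

\begin{proof}
The level $\ell^k_{r_T}$ is at most $\Lambda_k$ plus the sum of $(z_{r+1}-\Lambda_k)_+$ over the epochs $r<r_T$ in which $k$ raises an alarm.

Write $\rho=\rho(\{k\})$. Agent $k$ inspects nothing in epoch $r$ with probability at most $e^{-\rho h_r}$. Since $z_{r+1}\le\log T$, we have $(z_{r+1}-\Lambda_k)_+\le\log\max\{1,2\rho h_r\}\le2\rho h_r$. These alarms contribute at most $\sum_r2\rho h_re^{-\rho h_r}\le4$ in expectation, because $ye^{-y}\le2\int_{y/2}^ye^{-v}\,dv$.

If $k$ inspects a choice different from its favorite, then $k$ or one of the at most $h_r$ agents it inspects is wrong. The favorites of epoch $r$ are independent of the contacts of epoch $r$. By Lemma~\ref{lem:wrong}, these alarms contribute at most
\[
A\sum_r z_{r+1}(1+h_r)\psi(z_r)\le2A\sum_r\frac{z_{r+1}}{(1+z_r)^3}
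\]
in expectation, and this series converges.
\end{proof}

We can now state the main upper bound.

\begin{theorem}\label{thm:upper}
For every instance $\nu$ and $\varepsilon>0$ there is a constant $B=B(\nu,\varepsilon)$ with the following property. For every $K$, network and $T$, and all floors admissible up to time $T$, the rule of Definition~\ref{def:rule} satisfies
\[
R_k(T)\le(1+\varepsilon)\,c_\nu\max\{f_k(T),\,b_T(\{k\})\}+B\qquad\text{for all }k.
\]
In particular, for every $x\in\mathcal P_T$, the constant floors $f_k\equiv x_k$ give
\begin{equation}\label{eq:achieve}
R_k(T)\le(1+\varepsilon)\,c_\nu\,x_k+B\qquad\text{for all }k.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1/2)$ and $i\ne i^*$. We split the choices of $i$ by agent $k$ in epochs $0,\dots,r_T$ into three groups.

The first group contains the choices made in step $1$, in display phases, and in learning phases that follow an epoch in which $k$ is wrong. Being wrong in epoch $r$ accounts for at most $3h_r$ of these. By Lemma~\ref{lem:wrong} their expected number is at most $1+A\sum_r3h_r\psi(z_r)$, which is a constant.

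The second group contains the remaining choices made with $Q_i^k<\mu_{i^*}-\eta\Delta_i$. For such a choice in epoch $r$, the favorite in epoch $r-1$ was $i^*$, and $Q_{i^*}^k\le Q_i^k$. So $\widehat\mu_{i^*}^k[n]<\mu_{i^*}-\eta\Delta_i$ for some $n\ge h_r/(2N)$. The expected size of this group is at most
\[
\sum_{r\geq1} h_r\sum_{n\ge h_r/(2N)}e^{-n\eta^2\Delta_i^2/(2\sigma_{i^*}^2)}\le B .
\]

The third group contains the remaining choices, for which $Q_i^k\ge\mu_{i^*}-\eta\Delta_i$. Each is made at a different sample count $n$. Put $\ell=\ell_{r_T}^k$. Then $n=0$, or $\widehat\mu_i^k[n]>\mu_i+\eta\Delta_i$, or $C_i(n,\ell)\ge(1-2\eta)\Delta_i$. By the sub-Gaussian bound, the expected number of $n$ of the first two kinds is at most $B$. The last inequality says that
\[
n\le\gamma\big[\ell+3\log(1+\ell)+\log(16n(n+1))\big],\qquad\gamma=\frac{2\sigma_i^2}{(1-2\eta)^2\Delta_i^2}.
\]
We have $3\log(1+\ell)\le\eta\ell+B$ and $\gamma\log(16n(n+1))\le\eta n+B$. So this inequality forces $n\le\frac{1+\eta}{1-\eta}\gamma\ell+B$.

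Adding the three groups and applying Lemma~\ref{lem:alarm} gives $\E\,n_i^k(T)\le\frac{1+\eta}{1-\eta}\gamma\Lambda_k+B$. Multiply by $\Delta_i$, sum over $i\neq i^*$, and take $\eta$ small in terms of $\varepsilon$. For \eqref{eq:achieve}, note that constant floors $x\in\mathcal P_T$ satisfy (F1) for every $S$, and that $x_k\ge b_T(\{k\})$.
\end{proof}

The rule does not use $\varepsilon$, so the theorem holds for all $\varepsilon$ at once.

\subsection{Matching Lower Bound}

A \emph{Gaussian instance} has normal rewards with the known variances $\sigma_i^2$. We write $R_k(T;\nu)$ when the instance must be specified. A policy can have zero regret on one instance by guessing, so a lower bound has to involve its regret on other instances. That regret enters only through a logarithm.

\begin{theorem}\label{thm:lower}
Let $\nu$ be a Gaussian instance and let $\varepsilon>0$. There are a set $\mathcal N\ni\nu$ of $N$ Gaussian instances and a constant $B$, both depending only on $\nu$ and $\varepsilon$, with the following property. For every $K$, network, $T$ and unrestricted policy, the vector with coordinates
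\[
u_k=(1+\varepsilon)\frac{R_k(T;\nu)}{c_\nu}+\log(1+B\bar R_k),\qquad \bar R_k=\max_{\nu'\in\mathcal N}R_k(T;\nu'),
\]
belongs to $\mathcal P_T$.
\end{theorem}

\begin{proof}
Choose $\eta\in(0,1/2]$ with $(1+\eta)^2/(1-\eta)\le1+\varepsilon$. For $i\ne i^*$ let $\nu^i$ be obtained from $\nu$ by increasing $\mu_i$ by $(1+\eta)\Delta_i$. In $\nu^i$ every option other than $i$ has gap at least $\eta\Delta_i$. Let $\mathcal N$ consist of $\nu$ and the instances $\nu^i$.

Fix a nonempty $S$, an agent $k\in S$ and $i\ne i^*$. Put $b=b_T(S)$ and $\tau=1+\lfloor\eta e^b\rfloor$, so that $\eta e^b\le\tau\le T$. Let $\mathcal I$ be the event that no edge enters $S$ in steps $1,\dots,\tau-1$. Its probability does not depend on the instance and is at least $1-(\tau-1)\rho(S)\ge1-\eta$.

Consider the record that consists of the random seed, the graphs $G_1,\dots,G_{\tau-1}$, and the choices and rewards of the members of $S$ through step $\tau$. Let $P$ and $P'$ be its laws conditional on $\mathcal I$, under $\nu$ and $\nu^i$ respectively. On $\mathcal I$, each choice in the record is a function of the seed, the graphs and the earlier rewards in the record. The chain rule for relative entropy gives
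\begin{equation}\label{eq:KL}
D:=\mathrm{KL}(P,P')=\frac{(1+\eta)^2\Delta_i^2}{2\sigma_i^2}\sum_{j\in S}\E_\nu\big(n_i^j(\tau)\mid\mathcal I\big)\le(1+\varepsilon)\frac{\Delta_i^2}{2\sigma_i^2}\sum_{j\in S}\E_\nu\, n_i^j(T).
\end{equation}
The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $P(F)+P'(F^c)\ge e^{-D}/2$ for every event $F$. With $F=\{n_i^k(\tau)>\tau/2\}$ it yields
\[
2\bar R_k\ge R_k(T;\nu)+R_k(T;\nu^i)\ge\P(\mathcal I)\,\frac{\eta\Delta\tau}{2}\,\big(P(F)+P'(F^c)\big)\ge\frac{\eta^2\Delta}{8}e^{b-D}.
\]
Thus $D\ge b-\log(1+B\bar R_k)$ with $B=16/(\eta^2\Delta)$. Insert this in \eqref{eq:KL}, multiply by $2\sigma_i^2/\Delta_i$ and sum over $i\ne i^*$. The result is
\[
(1+\varepsilon)\sum_{j\in S}R_j(T;\nu)\ge c_\nu\big(b-\log(1+B\bar R_k)\big),
\]
which implies $\sum_{j\in S}u_j\ge b$.
\end{proof}

\begin{remark}\normalfont
Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $c_\nu\mathcal P_T$ as the region of achievable regrets. Indeed, suppose that an unrestricted policy satisfies \eqref{eq:achieve} on all Gaussian instances for some vector $x\ge0$, with additive constants that depend only on the instance and $\varepsilon$. Then $u_k\le(1+\varepsilon)^3x_k+B'$, where $B'$ does not depend on $K$, $T$, $x$ or the network. So the vector with coordinates $(1+\varepsilon)^3x_k+B'$ lies in $\mathcal P_T$. Up to this slack, arbitrary messages achieve nothing more than observed choices do.
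\end{remark}

\subsection{Optimal Group Regret}

Every $x\in\mathcal P_t$ satisfies $\sum_kx_k\ge\Pi_t$, by summing \eqref{eq:region} over a partition. The next lemma shows that this value is nearly attained, for all $t$ at once, by nondecreasing functions.

\begin{lemma}\label{lem:partition}
For every network there are floors such that, for all $t\ge1$, we have $(f_k(t))_k\in\mathcal P_t$ and $\sum_kf_k(t)\le\Pi_t+K\log2$.
\end{lemma}

\begin{proof}
Put $\beta(S)=\log(1/\rho(S))-|S|\log2\in(-\infty,\infty]$. Call a nonempty set $S$ \emph{essential} if $\beta(S)>\beta(S')$ for every nonempty $S'\subsetneq S$.

Any two essential sets are disjoint or nested. To see this, suppose that $S_1$ and $S_2$ are neither, and that $\rho(S_1)\ge\rho(S_2)$. An edge that enters $S_1\cap S_2$ enters $S_1$ or $S_2$, so $\rho(S_1\cap S_2)\le2\rho(S_1)$. Since $|S_1\cap S_2|\le|S_1|-1$, we get $\beta(S_1\cap S_2)\ge\beta(S_1)$. So $S_1$ is not essential.

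In the rest of the proof, sums over sets run over essential sets. For essential $S$ define, by induction on $|S|$,
\[
a_S(t)=\Big(\min\{\log t,\beta(S)\}-\sum_{S'\subsetneq S}a_{S'}(t)\Big)_+,\qquad\text{and let}\qquad f_k(t)=\log2+\sum_{S\ni k}\frac{a_S(t)}{|S|}.
\]
By construction,
\begin{equation}\label{eq:greedy}
\sum_{S'\subseteq S}a_{S'}(t)\ge\min\{\log t,\beta(S)\},\quad\text{with equality if }a_S(t)>0.
\end{equation}

If $\log t\le\beta(S')$ for some essential $S'\subsetneq S$, then $a_S(t)=0$ by \eqref{eq:greedy} applied to $S'$. On the remaining half-line of values of $t$, all $a_{S'}$ with $S'\subsetneq S$ are constant. Hence $a_S$ is nondecreasing, and so is each $f_k$.

Every nonempty set $W$ contains an essential set $S$ with $\beta(S)\ge\beta(W)$: take an inclusion-minimal maximizer of $\beta$ among the nonempty subsets of $W$. By \eqref{eq:greedy},
\[
\sum_{k\in W}f_k(t)\ge|W|\log2+\min\{\log t,\beta(W)\}\ge b_t(W).
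\]

Finally, the inclusion-maximal essential sets with $a_S(t)>0$ are disjoint. Each of them has equality in \eqref{eq:greedy}, with right side at most $b_t(S)$. Since $b_t\ge0$, completing these sets to a partition shows that $\sum_Sa_S(t)\le\Pi_t$.
\end{proof}

\begin{theorem}\label{thm:group}
Let $\varepsilon>0$. On every network, the rule of Definition~\ref{def:rule} with the floors of Lemma~\ref{lem:partition} satisfies
\[
R(T)\le(1+\varepsilon)\,c_\nu\,\Pi_T+B(\nu,\varepsilon)\,K\qquad\text{for all }T\text{ and all instances }\nu.
\]
Conversely, take any sequence of networks and horizons with $\Pi_T/K\to\infty$. Take any corresponding sequence of unrestricted policies whose group regret is at most $Ke^{o(\Pi_T/K)}$ on each Gaussian instance. Then $R(T;\nu)\ge(1-o(1))\,c_\nu\Pi_T$ on each Gaussian instance $\nu$.
\end{theorem}

\begin{proof}
The floors of Lemma~\ref{lem:partition} satisfy (F1) for all $S$ and $T$, and $f_k(T)\ge b_T(\{k\})$. Summing Theorem~\ref{thm:upper} over $k$ gives the upper bound. Theorem~\ref{thm:lower} and concavity of the logarithm give
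\[
\Pi_T\le\sum_ku_k\le(1+\varepsilon)\frac{R(T;\nu)}{c_\nu}+K\log\Big(1+\frac BK\sum_{\nu'\in\mathcal N}R(T;\nu')\Big).
\]
The last term is $o(\Pi_T)$, and $\varepsilon$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:K}\normalfont
We always have $\log T\le\Pi_T\le K\log T$. For fixed $K$ the hypotheses of the converse are therefore $T\to\infty$ and the usual consistency condition $R(T)\le T^{o(1)}$. A term of order $K$ is also necessary. The choices in step $1$ do not depend on the instance, so any policy has regret $\Omega(K)$ on one of any two fixed instances with different best options.
\end{remark}

\subsection{Regular Communication Graphs}

When links fail independently with a common probability, the agents need to know neither that probability nor the graph.

\begin{corollary}\label{cor:regular}
Let each edge of a $d$-regular graph, $d\ge1$, work independently with probability $p\in(0,1]$. Suppose that all connected components have at least $K_0$ agents, and let $f_k(t)=(\log t)/K_0$. Then for all $k$ and $T$,
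\[
R_k(T)\le(1+\varepsilon)\,c_\nu\max\Big\{\frac{\log T}{K_0},\ \log\min\Big\{T,1+\frac1{pd}\Big\}\Big\}+B(\nu,\varepsilon).
\]
If the graph is connected and $K_0=K$, then $R(T)\le(1+\varepsilon)c_\nu L+BK$, where
\[
L=\max\Big\{\log T,\ K\log\min\Big\{T,1+\frac1{pd}\Big\}\Big\}\qquad\text{and}\qquad|L-\Pi_T|\le K .
\]
\end{corollary}

\begin{proof}
A nonempty union of components satisfies (F1). Any other nonempty set $S$ has a member $j$ with $g\ge1$ neighbors outside $S$. Then $d\le g+|S|-1\le g|S|$, so
\[
\rho(\{j\})\le1-(1-p)^{g|S|}\le|S|\big(1-(1-p)^g\big)\le|S|\rho(S).
\]
This is (F2). Also $\frac{pd}{1+pd}\le\rho(\{k\})=1-(1-p)^d\le\min\{1,pd\}$. Hence $\log\min\{T,1+1/(pd)\}$ lies between $b_T(\{k\})$ and $b_T(\{k\})+\log2$. The regret bounds now follow from Theorem~\ref{thm:upper}.

The partition $\{\V\}$ and the partition into singletons give $\Pi_T\ge L-K\log2$. In a connected graph every proper nonempty $S$ satisfies (F2), so $b_T(S)\le b_T(\{j\})+\log|S|\le|S|(L/K+1)$. This gives $\Pi_T\le L+K$.
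\end{proof}

For example, if the graph is connected, $pd\ge1$ and $K\ge\log T$, then every agent has regret bounded by a constant of the instance, however large the diameter is.

\subsection{Comparison with Previous Work}

Theorem~1 of \cite{source} has leading term $4(\xi+1)\frac{K}{1+pd}c_\nu\log T$. For fixed $K$ and $p$, Corollary~\ref{cor:regular} replaces the factor $4(\xi+1)\frac{K}{1+pd}$ by $1$ on connected graphs. Taking $K_0=d+1$, it replaces it by $\frac K{1+d}$ on all $d$-regular graphs. The additive term in \cite{source} is not of order $K$. However, Remark~\ref{rem:K} shows that the bound as printed cannot hold on large complete graphs with $p=1$ and fixed $T$, where it is $O(\log K)$. We use no result of \cite{source} in our proofs.

For a general graph $G$, with no observations discarded, the coefficient of $\log T$ in \cite{reality} is proportional to $K(1-p)+p\bar\chi(G)$, where $\bar\chi$ is the clique covering number. The paper \cite{liu25}, which also allows means that differ between agents, has network term $O\big(\frac{K^2\log T}{p\lambda}+\frac{NK^2\log (KT)}{p}\big)$, where $\lambda$ is the algebraic connectivity. Both papers assume a single link probability.

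The centralized asymptotic constant for a fixed connected network is due to \cite{wang,newton}, in models with explicit messages, and we do not claim that special case as new. The additive term in \cite{newton} depends on the number of agents, the diameter and the smallest positive link probability. Theorems~\ref{thm:upper}--\ref{thm:group} go beyond these results in three ways. They give the exact first-order dependence on the network, including unequal and correlated failures. They describe the whole region of individual regrets. The remainder per agent in their upper bounds does not involve the network at all.

\section{Examples}\label{sec:examples}

We evaluate \eqref{eq:partition} on two regular graphs for which a degree and a single link probability do not determine the regret.

\subsection{Weak Links}

Divide a cycle of $K=mn$ agents into $m\ge2$ consecutive blocks of size $n\ge2$. Edges work independently, with probability $p$ inside blocks and $q$ between blocks, where $1/T\le q\le p$. A proper nonempty set $S$ either has an edge of probability $p$ on its boundary or is a union of blocks. In the first case $b_T(S)\le|S|\log(1/p)$, and in the second $b_T(S)\le(|S|/n)\log(1/q)$. Therefore
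\[
\Pi_T\le\max\{\log T,\ m\log(1/q),\ K\log(1/p)\}.
\]
One of the partitions into one part, into blocks or into singletons attains this value to within $K\log2$. For $p=1$ and $q=T^{-1/2}$, with $m$ and $n$ fixed, the optimal group regret is $(m/2+o(1))c_\nu\log T$. This holds although the graph is connected and every agent hears a neighbor at every step.

\subsection{Correlated Failures}

Take the complete graph, let each edge work with probability $1/K$, and let $T=K^2$ with $K\to\infty$. If the edges are independent, Corollary~\ref{cor:regular} gives group regret $O(K)$. If all edges work or fail together, then $\rho(S)=1/K$ for every proper nonempty $S$, so $\Pi_T=K\log K$. The optimal group regret is then $(1+o(1))c_\nu K\log K$. The two networks deliver the same expected number of observations along every edge.

\section{Discussion}\label{sec:discussion}

The floors of Lemma~\ref{lem:partition} are computed from the law of the network, and Corollary~\ref{cor:regular} uses a lower bound on component sizes. When only choices and rewards are shared, some knowledge of this kind is necessary.

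\begin{proposition}\label{prop:knowledge}
Fix $d\ge1$, a multiple $K$ of $d+1$ and $\alpha\in(0,1)$, and let edges work independently with probability $p=T^{-\alpha}$. Consider policies, one for each $T$, whose agents are not told the graph and receive only the unlabeled choice and reward pairs of their neighbors. Suppose that the group regret is at most $T^{o(1)}$ on each Gaussian instance when the graph is the disjoint union $H$ of cliques of size $d+1$. Then on every $d$-regular graph $G$ on $\V$ and each Gaussian instance,
\[
R(T)\ge(1-o(1))\frac{K}{d+1}\,c_\nu\log T .
\]
\end{proposition}

\begin{proof}
It suffices to consider a subsequence of horizons on which the regret on $G$ is $O(\log T)$. On either graph, agent $k$ ever receives a suboptimal choice with probability at most $pR(T)/\Delta=o(1)$. Until that happens, it acts exactly as it would if its $d$ neighbors always chose $i^*$, and that experiment does not depend on the graph. So the laws of $n_i^k(T)$ on $G$ and on $H$ are at total variation distance $o(1)$.

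Fix a clique $S$ of $H$, an option $i\ne i^*$ and $\eta\in(0,1)$. Let $\nu^i$ be obtained from $\nu$ by increasing $\mu_i$ by $(1+\eta)\Delta_i$. Put
\[
D_1=\frac{(1+\eta)^2\Delta_i^2}{2\sigma_i^2},\qquad m=\frac{(1-\eta)\log T}{D_1},\qquad F=\Big\{\sum_{k\in S}n_i^k(T)\le m\Big\}.
\]
On $H$, the regret assumption gives $\P_{\nu^i}(F)\le T^{-1+o(1)}$. Let $Y$ be the log-likelihood ratio of $\nu$ to $\nu^i$ for the history of $S$. Under $\nu$ it is a random walk with drift $D_1$ and steps of finite variance, evaluated at the number of samples of $i$ taken by $S$. Kolmogorov's maximal inequality gives $\P_\nu(F,\,Y>(1-\eta/2)\log T)=o(1)$. A change of measure gives
\[
\P_\nu\big(F,\,Y\le(1-\eta/2)\log T\big)\le T^{1-\eta/2}\,\P_{\nu^i}(F)=o(1).
\]
Thus $\P_\nu(F)=o(1)$, and $\sum_{k\in S}\E_\nu\min\{n_i^k(T),m\}\ge(1-o(1))m$ on $H$. By the total variation bound, the same holds on $G$. Multiply by $\Delta_i$, sum over $i$ and over the $K/(d+1)$ cliques, and let $\eta\to0$.
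\end{proof}

For connected $G$ and $\alpha\le1/K$, knowing that the graph is connected is therefore worth exactly a factor $K/(d+1)$. Corollary~\ref{cor:regular} attains both values, with $K_0=K$ and with $K_0=d+1$.

Our results have three further limits. The constant $B$ grows as the gaps shrink and we have not optimized it, so sharing rewards may still help when gaps are small and the horizon is short. The lower bounds concern Gaussian rewards, and other sub-Gaussian families can have smaller optimal constants. The analysis needs a unique best option and a network that is independent across time steps.

\section{Conclusions}\label{sec:conclusion}

We characterized the regret of distributed stochastic bandits on random networks with an arbitrary law at each step. Every set $S$ of agents must explore as much as a single learner with horizon $\min\{T,1/\rho(S)\}$, and to leading order these requirements are the only ones. A UCB rule that reacts to silence and to disagreement meets any allocation that satisfies them, with an additive cost per agent that does not depend on the network. The optimal group regret is given by a maximum over partitions of the agents.

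\end{document}
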